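# Optimal transforms of Pearson's correlation statistic for two-sided tests: a critical significance level

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is known that, at every significance level, some transform of Pearson's correlation statistic $R$ removes the leading error of the one-sided normal approximation for all values of the correlation coefficient $\rho$. For two-sided tests, the answer is shown here to depend on the level. In regular models of dependence, the least size attainable by any transform, including those that vary arbitrarily with the sample size $n$, is found up to $o(1/n)$ in terms of a principal Sturm–Liouville eigenvalue. It is also shown that, if one transform gives a conservative test, then another gives an exact one. In the bivariate normal model these results yield the critical level $\alpha_*\approx0.0867$. If $\alpha_*<\alpha<1/2$, then for all large $n$ some transform makes the two-sided normal test exact for all $\rho$. If $\alpha<\alpha_*$, in particular if $\alpha=0.05$ or $0.01$, then for all large $n$ every transform makes the size exceed $\alpha$. The least possible excess, and a transform attaining it asymptotically, are given explicitly. If $\sqrt n$ is replaced by Fisher's $\sqrt{n-3}$, the critical level becomes approximately $0.00877$.

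## 1. Introduction

Let $R$ be Pearson's statistic for a sample of size $n$ from a model $(\mathsf P_\rho)_{-1<\rho<1}$ parametrized by the correlation coefficient, and let $\sigma(\rho)^2/n$ be its asymptotic variance. By a *transform* we mean a continuously differentiable function $\psi$ on $(-1,1)$ with $\psi'>0$. The delta method standardizes $\psi(R)$ as
$$
\tau_{\psi,n}:=\frac{\psi(R)-\psi(\rho)}{\psi'(\rho)\sigma(\rho)/\sqrt n}.
$$

In the bivariate normal (BVN) model, the usual choice is Fisher's $R_F=\tanh^{-1}R$. It stabilizes the variance and removes the leading skewness; see Hotelling [9], Winterbottom [16] and Vrbik [15]. For normalizing and variance-stabilizing transforms in general, see [7, 6]. Pinelis [13] let the transform depend on the significance level. He obtained, for every $\alpha\in(0,1/2)$, a transform $\Psi_\alpha$ that removes the $n^{-1/2}$ term from the one-sided rejection probability for all $\rho$ at once.

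Is there such a transform for the two-sided test? Let $\Phi$ and $\varphi$ be the standard normal distribution and density functions. Throughout,
$$
\alpha\in(0,1),\qquad z:=\Phi^{-1}(1-\alpha/2),\qquad s:=z^2 .
$$
To include the customary replacement of $n$ by $n-3$, fix a real *offset* $c$ and consider the rejection probability
$$
\alpha_{\psi,n}(\rho):=\mathsf P_\rho\Big(|\tau_{\psi,n}|>z\sqrt{\tfrac n{n-c}}\Big).
$$
The standardization in [13] corresponds to $c=0$. The $n^{-1/2}$ terms of the two tails now cancel for every smooth transform, so the term to be removed is of order $1/n$.

That such terms depend on the parametrization was studied for Wald statistics by Phillips and Park [12]. Indeed, for a single null hypothesis, a Wald statistic can be changed almost at will by reparametrization [10]. The question here is what one transform can do for all $\rho$ simultaneously, as is needed for a confidence set.

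We shall see that there is a global obstruction. It is measured by a *critical offset* $c_*$, which depends on the model and the level. In the BVN model,
$$
n\Big(\inf_\psi\sup_\rho\alpha_{\psi,n}(\rho)-\alpha\Big)\longrightarrow z\varphi(z)\,(c_*-c),\tag{1.1}
$$
where the infimum is taken over all transforms, separately for each $n$, and
$$
c_*=\begin{cases}
-\infty&\text{if } s\le 8/3,\\[3pt]
2+\dfrac s6-\dfrac2{3s-8}&\text{if } 8/3<s\le4,\\[9pt]
\dfrac52+\dfrac s6-\dfrac1{\sqrt{10-24/s}-1}&\text{if } s\ge4 .
\end{cases}\tag{1.2}
$$
If $c>c_*$ and $\alpha<1/2$, then for all large $n$ the error can be removed completely. The critical level $\alpha_*\approx0.0867$ is the one at which $c_*=0$.

The main difficulty is the lower bound in (1.1). A transform depending on $n$ may oscillate on the scale $n^{-1/2}$, and then no Edgeworth expansion for it is available. We deal with this by touching the derivative of the transform from below with a fixed function. This device is borrowed from the theory of viscosity solutions and generalized principal eigenvalues [5, 2]. Principal Dirichlet eigenvalues are also known to govern second-order minimax *estimation*; see Levit [11] and Bickel [4]. The passage from conservative to exact transforms is modeled on the construction of positive solutions of elliptic equations by exhaustion and a Harnack inequality [14].

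Section 2 gives the required expansions. Section 3 contains the results for general models, and Section 4 makes them explicit in the BVN model. A summary is given in Section 5.

## 2. Asymptotic expansions for two-sided rejection probabilities

Assume that $\sigma$ is positive and of class $C^2$ and that $|R|<1$ almost surely. It is convenient to work on the variance-stabilized scale:
$$
\zeta(\rho):=\int_0^\rho\frac{dr}{\sigma(r)},\qquad t:=\zeta(\rho),\qquad X:=\zeta(R),\qquad W:=\sqrt n\,(X-t).
$$
Then $t$ ranges over an open interval $I\ni0$, and we write $\mathsf P_t$ for $\mathsf P_\rho$. Intervals of values of $t$ and of $\rho$ will be identified, and all intervals are nondegenerate.

Call the model *regular* if, uniformly on compact sets of pairs $(x,t)\in\mathbb R\times I$,
$$
\mathsf P_t(W\le x)=\Phi(x)+\varphi(x)\Big(\frac{P_1(x,t)}{\sqrt n}+\frac{P_2(x,t)}n\Big)+o\Big(\frac1n\Big).\tag{2.1}
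$$
Here $P_1$ is an even and $P_2$ an odd polynomial in $x$, with coefficients of class $C^1$ in $t$. This is the usual expansion for smooth functions of sample means [3], assumed to hold locally uniformly in the parameter. Regularity is assumed from now on. For the BVN model it is verified in Section 4. Put
$$
k:=\frac{3s}4-2,\qquad b(t):=\frac3{2z}(\partial_xP_1-zP_1)(z,t),\qquad V(t):=-\frac6{z^3}P_2(z,t).
$$

Up to additive constants, transforms correspond to positive continuous functions $u$ on $I$ by the formula $u(t)=\psi'(\rho)\sigma(\rho)$. With $\delta_n:=z/\sqrt{n-c}$, we have
$$
\alpha_{\psi,n}(\rho)=a_n(u,t):=\mathsf P_t\Big(\Big|\int_t^Xu\Big|>\delta_nu(t)\Big).\tag{2.2}
$$
We shall also use the notation $a_n(u,t)$ for nonnegative $u$ with $u(t)>0$.

Let $e_n,d_n\to0$. Taylor's formula, (2.1) and the parities of $P_1,P_2$ give, locally uniformly in $t$,
$$
\begin{aligned}
&\mathsf P_t\big(W\notin[-z+e_n-d_n,\ z+e_n+d_n]\big)\\
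&\qquad=\alpha+z\varphi(z)\Big(e_n^2-\frac{2d_n}z-\frac{4be_n}{3\sqrt n}+\frac{sV}{3n}\Big)+o\Big(|d_n|+e_n^2+\frac1n\Big).
\end{aligned}\tag{2.3}
$$

Call a transform *smooth* if it is of class $C^3$. Equivalently, $h:=u'/u$ is of class $C^1$. For such a transform, uniformly in bounded $x$,
$$
\frac{\sqrt n}{u(t)}\int_t^{t+x/\sqrt n}u=x+\frac{hx^2}{2\sqrt n}+\frac{(h'+h^2)x^3}{6n}+o\Big(\frac1n\Big).
$$
Equating this to $\pm\sqrt n\,\delta_n$ and solving for $x$, we see that the event in (2.2) is the event in (2.3) with
$$
e_n=-\frac{sh}{2\sqrt n}+o\Big(\frac1n\Big),\qquad d_n=\frac zn\Big(\frac{s(2h^2-h')}6+\frac c2\Big)+o\Big(\frac1n\Big).
$$
Therefore, locally uniformly in $t$,
$$
a_n(u,t)=\alpha+\frac{z\varphi(z)}n\big(\mathcal Dh(t)-c\big)+o\Big(\frac1n\Big),\tag{2.4}
$$
where
$$
\mathcal Dh:=\frac s3\,\big(h'+kh^2+2bh+V\big).
$$
Only the positivity and smoothness of $u$ near $t$ were used here. Elsewhere it is enough that $u\ge0$.

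Note that $k$ does not depend on the model. It is positive exactly when $s>8/3$, that is, when $\alpha$ is below $2(1-\Phi(\sqrt{8/3}))\approx0.1025$.

## 3. Asymptotics for the best transform of the Pearson statistic

### 3.1. Smooth transforms and the critical offset

Call a smooth transform *asymptotically optimal* if $\alpha_{\psi,n}(\rho)=\alpha+o(1/n)$ for each $\rho$. By (2.4), this means that $h$ solves the Riccati equation $\mathcal Dh=c$ on all of $I$. If $k=0$, the equation is linear and always has such a solution. If $k\ne0$, write
$$
h=\frac1k\Big(\frac{y'}y-b\Big)\tag{3.1}
$$
with $y>0$. Then the equation $\mathcal Dh=\lambda$, for a real $\lambda$, becomes
$$
\frac s{3k}\,y''+Uy=\lambda y,\qquad\text{where}\quad U:=\frac s3\Big(V-\frac{b'+b^2}k\Big).\tag{3.2}
$$

For $k>0$ and an interval $J\subseteq I$, define the critical offset
$$
c_*(J):=\sup_y\frac{\int\big(Uy^2-\frac s{3k}y'^2\big)}{\int y^2},
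$$
where the supremum is over nonzero $C^1$ functions with compact support in the interior of $J$. For $k\le0$, let $c_*(J):=-\infty$. Put $c_*:=c_*(I)$. This is the supremum of $c_*(K)$ over compact intervals $K\subset I$.

For $k>0$, the number $c_*(K)$ is the principal Dirichlet eigenvalue of (3.2) on $K$, and it increases strictly with $K$. Classical Sturm theory (see [8, Chapter XI, §6]) gives the following facts for $k>0$.

- **(S1)** Equation (3.2) has a positive solution on $I$ if and only if $\lambda\ge c_*$.
- **(S2)** If $\lambda>c_*(K)$, then it has a positive solution on $K$.
- **(S3)** If $\lambda<c_*(K)$, then some nontrivial solution has two zeros in the interior of $K$.

This proves our first result.

**Theorem 3.1.** *If $s=8/3$, an asymptotically optimal smooth transform exists for every $c$. If $s\ne8/3$, one exists if and only if (3.2) with $\lambda=c$ has a positive solution on $I$. For $s>8/3$, this condition is equivalent to $c\ge c_*$.*

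We also record that, for all $k$,
$$
\text{if }\lambda>c_*(K),\text{ then }\mathcal Dh\le\lambda\text{ on }K\text{ for some }h\in C^1(I).\tag{3.3}
$$
For $k>0$, use (S2) and (3.1), and extend $h$ from $K$ to $I$. For $k\le0$, solve the linear equation $\frac s3(h'+2bh+V)=\lambda$.

### 3.2. Transforms depending on the sample size cannot reduce the critical offset

The key is the following comparison. Let $u$ be positive and continuous on $I$. Let $v\ge0$ be continuous and not identically zero, with support in a compact interval $K\subset I$. The ratio $v/u$ attains its maximum at some $t_0\in K$, and then
$$
v/v(t_0)\le u/u(t_0)\quad\text{on } I.
$$
By (2.2), $a_n(u,t_0)\ge a_n(v,t_0)$. Hence, for every $n>c$,
$$
\inf_u\sup_{t\in K}a_n(u,t)\ \ge\ \inf_{t:\,v(t)>0}a_n(v,t).\tag{3.4}
$$

So it is enough to find one good function $v$. Expansion (2.4) fails near the ends of the support of $v$, where the following inequality will replace it.

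**Lemma 3.2.** *Let $s\ge8/3$, and let $N$ be standard normal. Then, for all $\kappa>0$,*
$$
A(\kappa):=\mathsf P\big(|e^{\kappa N/z}-1|>\kappa\big)>\alpha .
$$

*Proof.* The function $A$ is continuous, and $A(0+)=\alpha$. On $[1,\infty)$ it equals $1-\Phi(z\kappa^{-1}\ln(1+\kappa))$, which is increasing. It remains to show that $A'>0$ on $(0,1)$. There
$$
A(\kappa)=2-\Phi(zf(\kappa))-\Phi(zf(-\kappa)),\qquad f(\kappa):=-\frac{\ln(1-\kappa)}\kappa=\sum_{j\ge0}\frac{\kappa^j}{j+1}.
$$
So $A'(\kappa)>0$ is equivalent to
$$
\frac12\ln\frac{f'(\kappa)}{f'(-\kappa)}<\frac s4\big(f(\kappa)^2-f(-\kappa)^2\big).\tag{3.5}
$$

In the series for $f^2$, the coefficients of $\kappa$ and $\kappa^3$ are $1$ and $5/6$. The coefficient of $\kappa^j$ is at least $2/(j+1)\ge1/j$ for $j\ge1$. Thus the right side of (3.5) is at least
$$
\frac43\kappa+\frac{10}9\kappa^3+\sum_{j\ge5,\ j\text{ odd}}\frac{\kappa^j}j .
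$$

Next, $(1-\kappa)f'(\kappa)=\sum_{j\ge0}\kappa^j/((j+1)(j+2))$. The even part of this series is at least $1/2$. Its odd part is at most $(\kappa+\kappa^3)/6$, because
$$
\sum_{j\ge3,\ j\text{ odd}}\frac1{(j+1)(j+2)}\le\frac12\sum_{j\ge2}\frac1{(j+1)(j+2)}=\frac16 .
$$
So the ratio $r$ of the odd part to the even part satisfies $r\le(\kappa+\kappa^3)/3\le2\kappa/3$. Hence
$$
\tanh^{-1}r\le r+\frac{r^3}{3(1-r^2)}\le r+\frac35r^3\le\frac\kappa3+\frac{23}{45}\kappa^3 .
$$
The left side of (3.5) equals $\tanh^{-1}\kappa+\tanh^{-1}r$, and so it is at most
$$
\frac43\kappa+\frac{38}{45}\kappa^3+\sum_{j\ge5,\ j\text{ odd}}\frac{\kappa^j}j .
$$
Since $38/45<10/9$, inequality (3.5) follows. ∎

**Lemma 3.3.** *Let $k>0$, let $K\subset I$ be a compact interval, and let $\lambda<c_*(K)$. Then there is a continuous $v\ge0$, not identically zero and supported in $K$, such that*
$$
\liminf_{n\to\infty}\ \inf_{t:\,v(t)>0}n\big(a_n(v,t)-\alpha\big)\ge z\varphi(z)(\lambda-c).\tag{3.6}
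$$

*Proof. Construction of $v$.* Let
$$
Q(t,p):=kp^2+2b(t)p+V(t)-3\lambda/s,
$$
so that $\mathcal Dh-\lambda=\frac s3(h'+Q(t,h))$. By (S3), equation (3.2) has a solution that is positive between two consecutive zeros in the interior of $K$. Between these zeros, (3.1) gives a solution $h_0$ of $h_0'=-Q(t,h_0)$. It tends to $+\infty$ at the left zero and to $-\infty$ at the right one.

Choose $L\ge1$ so large that $Q(t,p)\ge|p|^{3/2}$ for $t\in K$ and $|p|\ge L$, and that both zeros are farther than $2/\sqrt L$ from the endpoints of $K$. Between the zeros, choose $r_-<r_+$ with $h_0(r_-)\ge L$ and $h_0(r_+)\le-L$. Choose $M\ge1$ such that $Q(t,h_0(t))\le M$ on $[r_-,r_+]$.

Let $h$ be the maximal solution of
$$
h'=-\min\big\{Q(t,h),\ M\max(1,|h|)^{3/2}\big\}
$$
that agrees with $h_0$ on $[r_-,r_+]$. Then $h$ is of class $C^1$ and $\mathcal Dh\ge\lambda$.

For $t\in K$ and $|h|\ge L$ we have $h'\le-|h|^{3/2}$. Therefore $h$ tends to $-\infty$ at a point $t_+\le r_++2/\sqrt L$ and to $+\infty$ at a point $t_-\ge r_--2/\sqrt L$. Both points lie in $K$. Since $k>0$, near these points the equation reads $h'=-M|h|^{3/2}$. So
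$$
h(t)=\mp\frac4{M^2(t-t_\pm)^2}\quad\text{near }t_\pm .\tag{3.7}
$$
Let $v(t):=\exp\int_{r_-}^th$ on $(t_-,t_+)$, and let $v:=0$ elsewhere. By (3.7), $v$ is continuous.

*Proof of (3.6).* It is enough to obtain the bound along an arbitrary sequence of points $t_n\in(t_-,t_+)$. Passing to a subsequence, we may assume that $t_n$ converges. If the limit lies in $(t_-,t_+)$, the bound follows from (2.4) and $\mathcal Dh\ge\lambda$.

Suppose that $t_n\to t_-$. We shall show that $n(a_n(v,t_n)-\alpha)\to\infty$. Put
$$
h_n:=h(t_n),\qquad \kappa_n:=\delta_nh_n,\qquad v_n(x):=\frac{v(t_n+x/h_n)}{v(t_n)},\qquad G_n(x):=\int_0^xv_n .
$$
Then
$$
a_n(v,t_n)=\mathsf P_{t_n}\big(|G_n(h_nW/\sqrt n)|>\kappa_n\big),\qquad \frac{h_n}{\sqrt n}\sim\frac{\kappa_n}z .
$$
By (3.7), both $h_n$ and $\theta_n:=h_n(t_n-t_-)$ tend to $\infty$. Moreover, on any bounded set and for all large $n$,
$$
v_n(x)=\exp\frac x{1+x/\theta_n}.
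$$
So $G_n(x)\to e^x-1$ locally uniformly with all derivatives, and $G_n'(0)=G_n''(0)=1$. We may assume that $\kappa_n\to\kappa\in[0,\infty]$.

*Case $\kappa=0$.* Inverting Taylor's formula, we get
$$
G_n^{-1}(\pm\kappa_n)=\pm\kappa_n-\kappa_n^2/2\pm\kappa_n^3/3+o(\kappa_n^3).
$$
Also, $n\kappa_n^2\sim sh_n^2\to\infty$. Hence (2.3) applies with $e_n\sim-z\kappa_n/2$ and $d_n\sim z\kappa_n^2/3$, and it yields
$$
a_n(v,t_n)-\alpha=z\varphi(z)\,\kappa_n^2\Big(\frac s4-\frac23+o(1)\Big).
$$
Since $s>8/3$ and $n\kappa_n^2\to\infty$, the claim follows.

*Case $0<\kappa<\infty$.* By (2.1), $W$ converges in distribution to $N$ under $\mathsf P_{t_n}$. So $a_n(v,t_n)\to A(\kappa)$, and $A(\kappa)>\alpha$ by Lemma 3.2.

*Case $\kappa=\infty$.* Fix $x>0$, and put $x_n:=h_nx/\sqrt n\sim\kappa_nx/z$. The function $v$ increases on a fixed right neighborhood of $t_-$. Therefore, for each fixed $x_0>0$ and all large $n$,
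$$
G_n(x_n)\ge(x_n-x_0)v_n(x_0)\sim\kappa_nxe^{x_0}/z .
$$
Taking $x_0$ large, we see that $G_n(x_n)>\kappa_n$ eventually. So $\liminf a_n(v,t_n)\ge1-\Phi(x)$. Letting $x\downarrow0$ gives $\liminf a_n(v,t_n)\ge1/2>\alpha$.

If $t_n\to t_+$, use $h_n:=|h(t_n)|$ and $v_n(x):=v(t_n-x/h_n)/v(t_n)$. This replaces $W$ by $-W$ and changes the sign of $e_n$. Neither change affects the three conclusions. ∎

Now (3.3) and (2.4) bound the minimax size from above, while (3.4) and Lemma 3.3 bound it from below. Letting $\lambda$ tend to $c_*(K)$ from either side, we arrive at the main general result.

**Theorem 3.4.** *In any regular model, for all $\alpha\in(0,1)$, all real $c$ and all compact intervals $K$,*
$$
\lim_{n\to\infty}n\Big(\inf_\psi\sup_{\rho\in K}\alpha_{\psi,n}(\rho)-\alpha\Big)=z\varphi(z)\big(c_*(K)-c\big),
$$
*where, for each $n$, the infimum is taken over all transforms.*

### 3.3. A conservative transform can be replaced by an exact one

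In this subsection $n$ is fixed, and $\delta:=\delta_n$. Assume that

**(C)** $\mathsf P_t(X\le x)$ is jointly continuous in $(x,t)\in I^2$ and strictly increasing in $x$.

**Theorem 3.5.** *Suppose that (C) holds and that, on an open interval $J\subseteq(-1,1)$,*
$$
\alpha<\min\{\mathsf P_\rho(R>\rho),\ \mathsf P_\rho(R<\rho)\}.\tag{3.8}
$$
*Suppose also that some transform satisfies $\alpha_{\psi,n}\le\alpha$ on $J$. Then, for each compact interval $K\subset J$, some transform satisfies $\alpha_{\psi,n}=\alpha$ on $K$. If $J=(-1,1)$, then some transform satisfies $\alpha_{\psi,n}=\alpha$ on all of $(-1,1)$.*

*Proof.* For locally bounded Borel functions $u\ge0$ on $I$, define
$$
Tu(t):=\frac1\delta\min\Big\{q\ge0:\ \mathsf P_t\Big(\Big|\int_t^Xu\Big|>q\Big)\le\alpha\Big\}.
$$
The operator $T$ is monotone and positively homogeneous. For positive continuous $u$, the inequality $a_n(u,t)\le\alpha$ is equivalent to $Tu(t)\le u(t)$. Also, $Tu(t)=u(t)$ implies $a_n(u,t)=\alpha$, because $|\int_t^Xu|$ has no atoms. We need three further properties.

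*(a) Continuity.* Suppose that $t_j\to t$ and that the primitives $\int_0^xu_j$ converge to $\int_0^xu$ locally uniformly in $x$. Then $Tu_j(t_j)\to Tu(t)$. Indeed, by (C), the corresponding random variables converge in distribution. The limit law has connected support, so its quantile function is continuous on $(0,1)$, and the quantiles converge. In particular, $Tu$ is always continuous.

*(b) Local bounds.* Let $K\subset J$ be a compact interval. By (C) and (3.8), there are $\eta>0$ and a compact interval $K'$ with $K\subseteq K'\subset I$ such that, for all $t\in K$,
$$
\mathsf P_t(X>t+\eta)>\alpha,\qquad \mathsf P_t(X<t-\eta)>\alpha,\qquad \mathsf P_t(X\notin K')\le\alpha .
$$
Consequently,
$$
\frac1{2\delta}\int_{t-\eta}^{t+\eta}u\ \le\ Tu(t)\ \le\ \frac1\delta\int_{K'}u\qquad(t\in K).
$$

*(c) A Harnack inequality.* If $u\ge0$ is continuous and $u\ge Tu$ on $K$, then
$$
\int_Ku\le C_K\min_Ku,
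$$
with $C_K$ independent of $u$. To see this, split $K$ into consecutive intervals $K_i$ of equal length $\ell\le\eta/2$. For $|i-i'|\le1$, property (b) gives
$$
\int_{K_{i'}}u\le2\delta\min_{K_i}u\le\frac{2\delta}\ell\int_{K_i}u .
$$
Apply this repeatedly, starting from an interval that contains a minimum point of $u$.

Now let $\bar u$ correspond to the given conservative transform, so that $T\bar u\le\bar u$ on $J$. Take a continuous function $\chi\colon I\to[0,1]$ that has compact support in $J$ and equals $1$ on $K$. Define
$$
w_0:=\bar u,\qquad w_{i+1}:=\chi\,Tw_i+(1-\chi)\bar u .
$$
Then $w_1\le w_0$, and so by monotonicity $w_i$ decreases to some $w\ge0$. By dominated convergence and (a),
$$
w=\chi\,Tw+(1-\chi)\bar u .
$$
Hence $w$ is continuous, and $w=Tw$ on $K$. On $J$ we have $Tw\le T\bar u\le\bar u$, and therefore $w\ge Tw$. Since $w=\bar u>0$ off the support of $\chi$, property (c) shows that $w>0$ everywhere. This proves the first assertion.

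For the second, apply this construction to compact intervals increasing to $I$. Normalize the resulting functions $u_j$ by $u_j(0)=1$. By (c), their integrals over each compact interval are bounded in $j$. On each compact interval, $u_j=Tu_j$ for all large $j$, so (b) shows that the $u_j$ are locally uniformly bounded.

Along a subsequence, their primitives therefore converge locally uniformly to the primitive of a locally bounded $u\ge0$. By (a), $u_j(t)\to Tu(t)$ for each $t$. So $u=Tu$ almost everywhere, by bounded convergence. Changing $u$ on a null set, we may assume that $u$ is continuous, $u=Tu$ everywhere, and $u(0)=1$. Finally, $u>0$ by (c). ∎

Suppose that $\alpha<1/2$ and that (C) holds for all large $n$. If $c>c_*(K)$, then (3.3) and (2.4) provide a transform that is conservative on a neighborhood of $K$ for all large $n$, and (2.1) implies (3.8) there. Together with Theorem 3.4, this gives a dichotomy.

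**Corollary 3.6.** *Under these assumptions, the following holds for all large $n$. If $c>c_*(K)$, then some transform is exact on $K$. If $c<c_*(K)$, then no transform is even conservative on $K$.*

## 4. Bivariate normal model (BVN)

### 4.1. The asymptotically minimax transform in the BVN model

Here $\sigma(\rho)=1-\rho^2$, $I=\mathbb R$, $\rho=\tanh t$ and $X=R_F$. By Hotelling's formula [9], for $n\ge3$ the density of $R$ at $r$ is a constant depending only on $n$ times
$$
\frac{(1-\rho^2)^{(n-1)/2}(1-r^2)^{(n-4)/2}}{(1-\rho r)^{n-3/2}}\,F_n\Big(\frac{1+\rho r}2\Big),\qquad F_n:={}_2F_1\big(\tfrac12,\tfrac12;n-\tfrac12;\,\cdot\,\big).
$$
In particular, (C) holds. The substitution $r=\tanh(t+\xi)$ shows that the density of $X-t$ at $\xi$ is proportional to
$$
(1+\rho\tanh\xi)^{1/2}(\cosh\xi)^{2-n}F_n\Big(\frac{1+\rho r}2\Big).
$$

On $[0,1]$ we have $F_n\ge1$ and
$$
0\le F_n'\le\frac{{}_2F_1(\frac32,\frac32;n+\frac12;1)}{4(n-\frac12)}=O(1/n).
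$$
Since $|r-\rho|\le|\xi|$, the last factor of the density equals its value at $\xi=0$ times $1+O(|\xi|/n)$. Hence, for $|x|\le\ln n$ and uniformly in $\rho$, the density of $W$ at $x$ is proportional to
$$
\varphi(x)\Big[1+\frac{\rho x}{2\sqrt n}+\frac1n\Big(\frac{x^4}{12}+x^2-\frac{\rho^2x^2}8\Big)+O\Big(\frac{1+x^8}{n^{3/2}}\Big)\Big].
$$
The range $|x|>\ln n$ contributes $O(n^{-2})$ to the integral, because $\ln\cosh\xi\ge\frac14\min(\xi^2,|\xi|)$. Normalizing and integrating, we obtain (2.1), uniformly in all $t\in\mathbb R$, with
$$
P_1=-\frac\rho2,\qquad P_2=x\Big(\frac{\rho^2}8-\frac54-\frac{x^2}{12}\Big).
$$
This agrees with the known cumulants of $R_F$; see [15].

It follows that $b=\frac34\rho$ and $V=\frac12+\frac{15}{2s}-\frac{3\rho^2}{4s}$. For $k\ne0$, this gives
$$
U=U_\infty+\frac{s-4}{2(3s-8)}\,(1-\rho^2),\qquad U_\infty:=2+\frac s6-\frac2{3s-8}.\tag{4.1}
$$

Consider the transforms
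$$
\psi^{(m)}(\rho):=\int_0^\rho(1-r^2)^{m/2-1}\,dr .
$$
The values $m=2$, $m=0$ and $m=1/s$ give, respectively, $R$, $R_F$ and Pinelis's $\Psi_{\alpha/2}(R)$. For $\psi^{(m)}$ we have $h=-m\rho$ and
$$
\mathcal Dh=\frac52+\frac s6-\frac{sm}3+\frac{\rho^2}{12}\big(s(3s-8)m^2-2sm-3\big).\tag{4.2}
$$
As functions of $t$, all of $h,h',h''$ are bounded. So, for these transforms, (2.4) holds uniformly in $\rho\in(-1,1)$. There are now three cases.

*Let $s\le8/3$.* Then the supremum over $\rho$ in (4.2) tends to $-\infty$ as $m\to\infty$.

*Let $8/3<s\le4$.* Then $U\le U_\infty$, and $U\to U_\infty$ as $|t|\to\infty$. Using slowly varying test functions supported far from $0$, we get $c_*=U_\infty$. The choice $y=1$ in (3.1) gives $h=-m_*\rho$, where
$$
m_*:=\frac3{3s-8}.
$$
For this $h$ we have $\mathcal Dh=U\le c_*$.

*Let $s>4$.* Put $\omega:=\sqrt{10-24/s}$ and $\nu:=(\omega-2)/4>0$. For $y=(\cosh t)^{-\nu}$,
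$$
\frac{y''}y=\nu^2-\nu(\nu+1)(1-\rho^2),\qquad \nu(\nu+1)=\frac{3(s-4)}{8s}.
$$
By (4.1), $y$ solves (3.2) for some $\lambda$. The corresponding function (3.1) is $h=-m_*\rho$, where now
$$
m_*:=\frac{\omega+1}{3s-8}=\frac3{s(\omega-1)}.
$$
By (4.2) at $\rho=0$, we have $\lambda=\frac52+\frac s6-\frac1{\omega-1}$. Since $y>0$, fact (S1) gives $c_*\le\lambda$. Since $y$ and $y'$ decay exponentially, cutoffs of $y$ may be used as test functions, and they give $c_*\ge\lambda$. So $\mathcal Dh\equiv c_*$.

This proves formula (1.2), and it also proves the upper bound in (1.1). The lower bound follows from Theorem 3.4 by letting $K$ increase to $(-1,1)$.

If $c>c_*$, then a suitable $\psi^{(m)}$ is conservative on $(-1,1)$ for all large $n$. If also $\alpha<1/2$, then (3.8) holds on $(-1,1)$ for all large $n$, by the uniformity of (2.1). So Theorem 3.5 applies. We have established the following.

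**Theorem 4.1.** *In the BVN model, the critical offset is given by (1.2), and the following statements hold.*

1. *Relation (1.1) holds for all $\alpha\in(0,1)$ and all real $c$. For $s>8/3$, the infimum in it is attained up to $o(1/n)$ by $\psi^{(m_*)}$, which depends on neither $n$ nor $c$.*
2. *If $c>c_*$ and $\alpha<1/2$, then for each large enough $n$ there is a transform such that $\alpha_{\psi,n}(\rho)=\alpha$ for all $\rho\in(-1,1)$.*
3. *If $s>8/3$, an asymptotically optimal smooth transform exists if and only if $c\ge c_*$.*

**Remark 4.2.** The transform in part 3 can be given explicitly. Let $\nu=(\omega-2)/4$ as above, now for any $s>8/3$, and put $\mu:=\sqrt{3k(c-U_\infty)/s}$. Equation (3.2) with $\lambda=c$ is the associated Legendre equation in the variable $\rho$. Its even solution is $(1-\rho^2)^{\mu/2}H(\rho)$, where
$$
H(\rho):={}_2F_1\Big(\frac{\mu-\nu}2,\frac{\mu+\nu+1}2;\frac12;\rho^2\Big).
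$$
The condition $c\ge c_*$ gives $\mu\ge\max(\nu,0)$, whence $H\ge1$. By (3.1), one may take
$$
\psi'(\rho)=(1-\rho^2)^{(4\mu+3)/(8k)-1}\,H(\rho)^{1/k}.
$$

### 4.2. The critical significance level in the BVN model

By (1.2), $c_*$ increases continuously and strictly from $-\infty$ to $\infty$ as $s$ runs over $(8/3,\infty)$. It equals $13/6$ at $s=4$. So it vanishes only at the positive root of $3s^2+28s-108$, namely
$$
s_*=\frac{2\sqrt{130}-14}3\approx2.9345 .
$$
The corresponding level is
$$
\alpha_*:=2\big(1-\Phi(\sqrt{s_*})\big)\approx0.0867 .
$$

When $c=0$, an asymptotically optimal smooth transform also exists for every $s<8/3$. Indeed, (3.2) with $\lambda=0$ then reads $y''=(b'+b^2-kV)y$, and the coefficient of $y$ is positive. So the solution with $y(0)=1$ and $y'(0)=0$ is positive. Theorems 3.1 and 4.1 now answer the question asked in the Introduction.

**Corollary 4.3.** *Consider the BVN model with $c=0$.*

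1. *An asymptotically optimal smooth transform exists if and only if $\alpha\ge\alpha_*$.*
2. *If $\alpha_*<\alpha<1/2$, then for each large enough $n$ some transform makes the test exact for all $\rho$.*
3. *If $\alpha<\alpha_*$, then $c_*>0$, and for every sequence of transforms $\psi_n$,*
$$
\sup_\rho\mathsf P_\rho\big(|\tau_{\psi_n,n}|>z\big)\ge\alpha+\frac{z\varphi(z)c_*+o(1)}n .
$$
*This bound is sharp.*

For example, at $\alpha=0.05$ the unavoidable excess is about $0.237/n$.

For Fisher's offset, the equation $c_*=3$ reduces to $s(s-5)^2=24$. Its real root is $s\approx6.869$, which corresponds to $\alpha\approx0.00877$. So the factor $\sqrt{n-3}$ permits exact transforms for all large $n$ at the level $0.01$, but not at the level $0.005$.

### 4.3. Comparison with $R$, $R_F$ and the one-sided optimal transform in the BVN model

By (2.4), the transform $\psi^{(m)}$ has size at most $\alpha+o(1/n)$ exactly when $c\ge\sup_\rho\mathcal Dh$. Table 1 lists these least offsets, computed from (4.2), together with the least offset possible for any transform.

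| $\alpha$ | $R$ | $R_F$ | $\Psi_{\alpha/2}(R)$ | best possible, $c_*$ | $m_*$ |
|---|---|---|---|---|---|
| 0.10 | 1.147 | 2.951 | 2.618 | −14.70 | 25.7 |
| 0.05 | 3.562 | 3.140 | 2.807 | 2.073 | 0.851 |
| 0.01 | 23.05 | 3.606 | 3.272 | 2.951 | 0.296 |
| 0.001 | 81.59 | 4.305 | 3.971 | 3.746 | 0.155 |

*Table 1. Least offsets for which the size is at most $\alpha+o(1/n)$ in the BVN model, and the parameter of the minimax transform.*

The minimax transform thus belongs to the family found in [13], but its parameter differs from the one-sided optimal value $1/s$. The gain comes at the price of unequal tails. Among smooth transforms, requiring each tail probability to be $\alpha/2+o(n^{-1/2})$ already forces $\Psi_{\alpha/2}$, up to an affine map.

The simulations in [13] provide a check of (4.2). At $\rho=0$ the two tails are equal by symmetry, so the one-sided and two-sided relative errors coincide. For $n=100$, $c=0$ and the one-sided level $0.05$, formulas (2.4) and (4.2) predict the relative errors $0.019$, $0.050$ and $0.044$ for $R$, $R_F$ and $\Psi_{0.05}(R)$. The values simulated in [13] are $0.022$, $0.053$ and $0.047$.

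## 5. Conclusion

For two-sided tests, the leading error of the normal approximation cannot always be removed by transforming Pearson's statistic. Theorem 3.4 identifies the obstruction in every regular model as a principal eigenvalue, and it shows that letting the transform depend on $n$ does not help. When the offset exceeds this eigenvalue, Corollary 3.6 removes the whole error for all large $n$.

In the BVN model, the eigenvalue and a minimax transform are explicit. With the standardization by $\sqrt n$, the dividing level is $\alpha_*\approx0.0867$, so the levels $0.10$ and $0.05$ lie on opposite sides of it.

No numerical bound is given here on how large $n$ must be, and the existence of exact transforms in the boundary case $c=c_*$ is not decided. Lattice models, such as the SquareV model of [13], do not fall under the Cramér-type theory behind (2.1) and are not treated.
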